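# Lagrange Multipliers with Partial Derivatives Only: An Exact Almost-Everywhere Qualification for Analytic Equality Constraints of Full Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Does the multiplier rule survive when the data are continuous and merely have partial derivatives at the maximizer? At a single constraint level it need not, so we ask about almost every level. For equality constraints of full rank, we prove:

a) The rule survives with at most one equality constraint and any number of inequality constraints.

b) For real analytic equality constraints on a connected open set, it survives for all such maximands and inequalities if and only if the columns of the Jacobian satisfy an explicit criterion. When the criterion fails, one continuous maximand with partial derivatives everywhere violates the rule on nearly all of any given compact set of feasible levels. Fixing the sum and the sum of squares of three variables is an example.

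c) For $C^1$ equality constraints, it survives if the other data are locally Lipschitz. No Hölder condition with exponent below 1 can take the place of the Lipschitz condition.

## I Introduction

The Lagrange equations mention only partial derivatives. Hurwicz and Richter [15] accordingly define Lagrange regularity for functions that have nothing more, and their Tangency-Path Criterion admits constraints of that kind. But all their multiplier theorems ask more of the maximand, and their Jacobian theorems ask more of the constraints as well. We study how much of this extra differentiability can be removed.

It cannot be removed outright. The function $u_1-2\min\{|u_1|,|u_2|\}$ is maximized on the line $u_1+u_2=0$ at the origin, where its partial derivatives are $(1,0)$. So no multiplier exists there. This example concerns just one right-hand side, and one may hope that such right-hand sides are always negligible.

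With at most one equality constraint they are. With two they need not be, even for quadratic constraints of full rank. For analytic constraints we find the exact dividing line: as one moves within a constraint set, no column of the Jacobian may change direction, unless its variable cannot move at all. Thus equalities and inequalities, which [15] treats in a unified way, behave quite differently here.

The positive results rest on approximate differentiation of the value function. The counterexamples to (b) rest on Nikodym sets, and the idea is this. Partial derivatives see the maximand only along coordinate lines through the maximizer, and the constraint function carries those lines to curves in the space of levels. If a column changes direction, we can steer these curves by choosing where the maximizer sits. We steer them so that every one immediately leaves a set of levels of positive measure. The maximand can then rise along the lines without disturbing any of its maxima at those levels.

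Sections II–IV give the definitions. Sections V and VI prove that the criterion is sufficient and necessary, and Section VII treats Hölder maximands. Section VIII states the three main outside results we use, and Section IX discusses earlier work.

## II Notation and Terminology

Throughout, $U\subseteq\mathbb R^n$ is open, and $f:U\to\mathbb R$, $g:U\to\mathbb R^m$ and $h:U\to\mathbb R^k$ are continuous. Either $m$ or $k$ may be zero.

Superscripts on these functions denote components, and subscripts denote partial derivatives. Thus $h_i(u)$ is the $i$th column of the matrix $h'(u)$ of partial derivatives. The unit coordinate vectors are $e_i$. The Lebesgue measure of a set $A$ is $|A|$, and $A$ is *null* if $|A|=0$. *Smooth* means $C^\infty$.

## III Constrained Maximization

The problem at *level* $(a,b)$ is to maximize $f(u)$ subject to $g(u)\geqq a$ and $h(u)=b$. *Multipliers* at a feasible point $x$ are vectors $\lambda,\mu$ with

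$$f'(x)+\lambda^Tg'(x)+\mu^Th'(x)=0,\qquad \lambda\geqq0,\qquad \lambda\cdot(g(x)-a)=0. \tag{1}$$

A level is *exceptional* if its problem has a local maximizer $x$ such that $f,g,h$ have partial derivatives at $x$, $\operatorname{rank}h'(x)=k$, and (1) has no solution. No qualification is imposed on $g$.

We call $h$ *almost everywhere Lagrange regular* if, for every $m$ and all continuous $f$ and $g$, the exceptional levels form a null set.

**Reduction.** Call $x$ *bad* if it is a maximizer of the kind just described at its own level $(g(x),h(x))$. A maximizer that makes a level exceptional is bad for the problem with the slack inequalities deleted. There are finitely many ways to delete inequalities. So to prove that exceptional levels are null, it suffices to prove that $(g,h)$ always maps the bad points onto a null set.

For compact $K\subseteq U$ define the value function

$$v(a,b)=\max\{f(u):u\in K,\ g(u)\geqq a,\ h(u)=b\},$$

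with $\max\emptyset=-\infty$. It is upper semicontinuous, and nonincreasing in $a$. Fix a countable family of compact sets that contains arbitrarily small neighborhoods of each point. Each bad point $x$ is interior to some member $K$ for which

$$f(u)\le v(g(u),h(u))\quad(u\in K),\qquad\text{with equality at }u=x. \tag{2}$$

We may therefore work with one $K$ at a time. Solvability of (1) is a Borel condition on the partial derivatives, so (2) also shows that the bad points form a Borel set. Continuous images of its Borel subsets are therefore Lebesgue measurable.

## IV The Column Criterion

Suppose $U$ is connected and $h$ is real analytic, with $\operatorname{rank}h'(u)=k$ everywhere. Call the variable $u_i$ *locked* if $z_i=0$ whenever $u\in U$ and $h'(u)z=0$.

**The Column Criterion.** For every variable $u_i$ that is not locked, and for all $u\in U$ and $z\in\mathbb R^n$,

$$h'(u)z=0\ \Longrightarrow\ h_i(u)\text{ and }h_i'(u)z\text{ are linearly dependent.} \tag{3}$$

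Here $h_i'(u)z$ is the derivative of the $i$th column in the direction $z$.

**Remarks.** i) The Criterion holds if $k=1$, and it holds for linear $h$. It is unaffected by an analytic change of coordinates in the range, or in each variable separately. So it holds for monomial constraints of full rank on the positive orthant.

ii) It fails for

$$h(u)=(u_1+u_2+u_3,\ u_1^2+u_2^2+u_3^2) \tag{4}$$

on $\mathbb R^3$ with the line $u_1=u_2=u_3$ removed. Here $h_1=(1,2u_1)$ and $h_1'z=(0,2z_1)$, and the kernel of $h'$ is spanned by $z=(u_2-u_3,\,u_3-u_1,\,u_1-u_2)$.

iii) Every matrix of full rank is the Jacobian of a linear map. So no test applied to the matrices $h'(u)$ one at a time is equivalent to the Criterion.

## V The Column Criterion Is Sufficient

**Theorem 1.** Let $f,g,h$ be continuous. The exceptional levels form a null set in each of these cases.

A) (At most one equality.) $k\le1$.

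B) (Analytic equalities.) $U$ is connected, and $h$ is real analytic, has rank $k$ everywhere, and satisfies the Column Criterion.

C) (Lipschitz data.) $h$ is $C^1$ with rank $k$ everywhere, and $f$ and $g$ are locally Lipschitz.

Part (C) is a standard value function argument, included for comparison with Section VII. Parts (A) and (B) need the following lemma.

**Lemma 1.** Let $X$ be a Borel set of bad points. If $k\ge1$, suppose there are nowhere vanishing smooth vector fields $V_1,\dots,V_n$ on a neighborhood of $h(X)$, with local flows $\Phi_i$, such that for every $x\in X$:

a) for each $i$ there is a continuous function $s_i$ with $s_i(0)=0$ and $h(x+te_i)=\Phi_i(s_i(t),h(x))$ for small $|t|$;

b) for each $i\le k$, $V_i\equiv e_i$ and $h_i(x)\ne0$.

Then $E=(g,h)(X)$ is null.

**Proof.** Without constraints there are no bad points, so let $m+k\ge1$. Suppose $|E|>0$. We may assume that (2) holds, with one $K$, for all $x\in X$.

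*Step 1: the inequality levels.* For fixed $b$, the function $v(\cdot,b)$ is differentiable at almost every point where it is finite (Appendix, A). By monotonicity, its derivatives and remainders can be computed from rational increments, so they are Borel in $(a,b)$.

The theorems of Fubini, Egorov and Lusin now give a compact $E_1\subseteq E$ of positive measure on which $v$ and $\pi=\partial v/\partial a\leqq0$ are continuous and

$$v(a+d,b)=v(a,b)+\pi(a,b)\cdot d+o(\|d\|),\quad\text{uniformly for }(a,b)\in E_1. \tag{5}$$

If $m=0$, (5) is empty.

*Step 2: the equality levels.* Let $(a,b)\in E_1$ be the level of $x\in X$, and let $i\le k$. Then $h(x+te_i)=b+s_i(t)e_i$ with $s_i'(0)\neq0$. By the intermediate value theorem, every small $s$ equals $s_i(t)$ for some $t=O(s)$. If $(a,b+se_i)\in E_1$, then (2) and (5) give

$$f(x+te_i)\le v(g(x+te_i),\,b+se_i)\le v(a,b+se_i)+O(s).$$

The left side is $v(a,b)+O(s)$. So there is an integer $C$, depending on $(a,b)$, such that for all $i\le k$,

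$$v(a,b+se_i)\ge v(a,b)-C|s|\quad\text{if }|s|<1/C\text{ and }(a,b+se_i)\in E_1. \tag{6}$$

For each $C$ the points of $E_1$ satisfying (6) form a $G_\delta$ set. Hence one $C$ serves on a compact $E_2\subseteq E_1$ of positive measure. For two points of $E_2$ we can apply (6) in both orders. Together with (5), this shows that $v|E_2$ is locally Lipschitz on every line parallel to an axis.

So $v|E_2$ has approximate partial derivatives almost everywhere. By Appendix, B, it agrees with a $C^1$ function $W$ on a compact $E_3\subseteq E_2$ of positive measure.

*Step 3: the multipliers.* Straighten each flow locally, and apply Fubini's theorem and the Lebesgue density theorem. We obtain $y=(a,b)\in E_3$ that is a density point of $E_3$ along each $a$-axis and along each curve $s\mapsto(a,\Phi_i(s,b))$. The first property gives $\pi(y)=W_a(y)$. Let $x\in X$ have level $y$, and fix $i\le n$.

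There are arbitrarily small $t>0$ with $y_t=(a,h(x+te_i))\in E_3$. This is trivial if $k=0$. Otherwise $s_i([0,\delta])$ is an interval containing $0$. If it is $\{0\}$, every $t\in(0,\delta]$ will do. If it is not, the density property supplies $t$. The same holds for $t<0$.

For these $t$, (2) and (5) give

$$\begin{aligned}f(x+te_i)&\le W(y_t)+\pi(y_t)\cdot(g(x+te_i)-a)+o(t)\\&=f(x)+t\,[\,W_b(y)\cdot h_i(x)+\pi(y)\cdot g_i(x)\,]+o(t).\end{aligned}$$

Since both signs of $t$ occur, $f_i(x)$ equals the bracket. So $\lambda=-\pi(y)$ and $\mu=-W_b(y)$ solve (1), and $x$ is not bad. This is a contradiction. ∎

**Proof of Theorem 1.** (A) For $k=0$ the lemma applies at once. For $k=1$, divide the bad points according to the first partial derivative of $h$ that is nonzero, and renumber so that it is $h_1$. Take $V_i=1$ and $s_i(t)=h(x+te_i)-h(x)$ for all $i$.

(B) We may work locally. Use analytic coordinates $(b,w)\in Q\times D$, where $b=h(u)$ and $Q,D$ are balls. Let $u_i$ be unlocked, with $h_i\not\equiv0$. Choose $w^i$ so that $V_i(b)=h_i(b,w^i)$ is not identically zero.

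If $V_i(b)\ne0$, then (3) says that $h_i(b,w)$ has constant direction for $w$ near $w^i$. By analyticity it is a multiple of $V_i(b)$ for all $w\in D$. The zeros of the $V_i$ form a closed null set of levels, which we discard. Elsewhere

$$h_i(u)=c_i(u)\,V_i(h(u))$$

with $c_i$ analytic. By uniqueness for ordinary differential equations, hypothesis (a) holds for this $i$, with $s_i(t)=\int_0^tc_i(x+re_i)\,dr$.

Near any remaining point $u^0$, number the variables so that the first $k$ columns are independent. Every locked variable is among the first $k$. Compose $h$ with a local diffeomorphism, and transport the $V_i$, so that

$$h(u_1,\dots,u_k,u^0_{k+1},\dots,u^0_n)=(u_1,\dots,u_k).$$

This preserves bad points and null sets of levels. For unlocked $i\le k$ the field $V_i$ is now parallel to $e_i$, so we may take $V_i=e_i$. A locked variable $u_l$ is constant on the connected local level sets, so $h^l(u)=u_l$ near $u^0$. It follows that the $l$th component of each $V_i$ vanishes, since $c_i\ne0$ on a dense set.

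Now fix the values of the locked variables and delete the corresponding equations. A bad point stays bad. Indeed, multipliers for the reduced problem would extend to the full one, because a deleted $\mu_l$ enters only the $l$th equation of (1), with coefficient 1.

Lemma 1 applies to the reduced problem. (If $h_i\equiv0$, take $s_i=0$ and any nonzero constant field.) So the levels of bad points form a null set for each choice of the locked values. Fubini's theorem completes the proof.

(C) Use $C^1$ coordinates $(b,w)$ with $b=h(u)$, and let $K$ be a product of closed balls in these coordinates. Changing $b$ while holding $w$ fixed gives

$$v(a-C\|b'-b\|\mathbf 1,\ b')\ge v(a,b)-C\|b'-b\|,$$

where $\mathbf 1=(1,\dots,1)$. If $m=0$, then $v$ is Lipschitz and Rademacher's theorem applies. If $m\ge1$, then $v-a_1$ is nondecreasing in all directions $(d,e)$ with $d\leqq-C\|e\|\mathbf 1$. These directions include a basis, so Appendix, A applies after a linear change of coordinates.

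In both cases $v$ is differentiable at almost every level where it is finite. At such a level, (2) yields the multipliers $\lambda=-v_a$ and $\mu=-v_b$. ∎

## VI The Column Criterion Is Necessary

**Theorem 2.** Let $U$ be connected, and let $h$ be real analytic with rank $k$ everywhere. Suppose the Column Criterion fails. Let $B\subseteq h(U)$ be compact and $\varepsilon>0$. Then there are a compact $E\subseteq B$ with $|B\setminus E|<\varepsilon$, and a function $f:U\to\mathbb R$, such that:

a) $f$ is continuous, has partial derivatives at every point, and is smooth outside a compact null set;

b) for every $b\in E$, $f$ has exactly one global maximizer subject to $h=b$, and no multipliers exist there.

**Corollary 1.** A real analytic $h$ of rank $k$ on a connected open set is almost everywhere Lagrange regular if and only if it satisfies the Column Criterion.

This follows from Theorems 1.B and 2.

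**Remark.** The irregularity can be moved from the maximand to a constraint. With $f$ as in Theorem 2, add a variable $u_0$, and maximize the linear function $u_0$ subject to $f(u)-u_0\ge a$ and $h(u)=b$. The constraints are continuous, and their matrix of partial derivatives has full rank everywhere. So the Jacobian Criterion of [15] holds. But (1) forces $\lambda=1$, so every level in $\mathbb R\times E$ is exceptional.

For the proof, suppose the Criterion fails for $u_1$. Then $2\le k<n$. Call $u$ a *turning point* if there is a $z$ with $h'(u)z=0$ and

$$z_1\ne0,\qquad h_1(u),\ h_1'(u)z\text{ independent},\qquad z\notin\operatorname{span}(e_1,e_j)\ \ (j=2,\dots,n). \tag{7}$$

**Lemma 2.** Almost every level in $h(U)$ is the image of a turning point.

**Proof.** Write $z=P(u)\zeta$, where $P(u)$ is the orthogonal projection onto $\ker h'(u)$. Each condition in (7) says that $\zeta$ is outside the kernel of a matrix depending analytically on $u$. The first two matrices are not identically zero, by hypothesis.

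Suppose one of the others is, so that $\ker h'(u)\subseteq\operatorname{span}(e_1,e_j)$ for all $u$. Then the remaining $n-2$ variables are locked, and locally $u_l=\psi_l(h(u))$ for each of them. The gradients of the $\psi_l$ are independent and annihilate $h_1(u)$. Since $k\le n-1$, they confine $h_1(u)$ to a line depending only on $h(u)$. This implies (3) for $i=1$, a contradiction.

So all the matrices are nonzero outside a closed null set. Finitely many proper subspaces cannot cover $\mathbb R^n$, so every point outside that set is a turning point. Since $h$ is a submersion, Fubini's theorem gives the lemma. ∎

The next lemma selects points over nearly all nearby levels in such a way that moving them along the first axis sweeps out very few levels.

**Lemma 3.** Let $u^0$ be a turning point. There are an open ball $U_0$ about $u^0$ and a number $\tau>0$ with the following property. Given $x^0\in U_0$ and a neighborhood $O$ of $x^0$, there is a neighborhood $N$ of $h(x^0)$ such that, for all $\tau'\in(0,\tau)$ and $\varepsilon>0$, some compact $Y\subseteq O$ satisfies

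$$|N\setminus h(Y)|<\varepsilon,\qquad |h(Y+[\tau',\tau]e_1)|<\varepsilon. \tag{8}$$

**Proof.** *a) Coordinates.* Take $z$ as in (7) at $u^0$. Choose $d_2,\dots,d_k$ so that $h'(u^0)d_2=h_1'(u^0)z$ and $h'(u^0)$ maps $e_1,d_2,\dots,d_k$ to a basis. For $y=(y_2,\dots,y_k)$ and real $s,w$, put

$$\Psi(s,y,w)=x^0+se_1+\sum_ly_ld_l+wz,\qquad \varphi(s,y)=h(\Psi(s,y,0)).$$

If $U_0$ and $\tau$ are small, then for every $x^0\in U_0$ the map $\varphi$ is a diffeomorphism near $0$, and $H=\varphi^{-1}\circ h\circ\Psi$ is smooth on the cube $[-3\tau,3\tau]^{k+1}$. Since $H(s,y,0)=(s,y)$, we can write

$$H(s,y,w)=\big(s+w\,q(s,y,w),\ y+w\,p(s,y,w)\big),$$

with $q$ and $p=(p^2,\dots,p^k)$ smooth. At $w=0$ we have $(q,p)=\varphi'(s,y)^{-1}h'(\Psi(s,y,0))z$.

Differentiate this in $s$, at $x^0=u^0$ and $(s,y)=0$. Because $h'(u^0)z=0$, the result is $\varphi'(0)^{-1}h_1'(u^0)z$, which is the unit vector of the $y_2$-axis. After shrinking $U_0$ and $\tau$, we therefore have, on the cube and for all $x^0\in U_0$,

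$$\partial p^2/\partial s\ge\tfrac12. \tag{9}$$

Now fix $x^0$ and $O$. Choose $0<\sigma<\tau$ with $\Psi([-\sigma,\sigma]^{k+1})\subseteq O$, and put $N=\varphi((-\sigma,\sigma)^k)$.

*b) A linear model.* Fix $c\in(-\sigma,\sigma)^{k-1}$, abbreviate $p(s,c,0)$ to $p(s)$, and define

$$\Lambda(s,\eta,\omega)=(s,\ \eta+\omega p(s))\qquad(|s|<3\tau,\ \eta\in\mathbb R^{k-1},\ \omega\in\mathbb R).$$

Let $\mathcal N$ be the plane null set of Appendix, C. By (9), the set

$$Z=\{(s,\zeta)\in(-3\tau,3\tau)\times\mathbb R^{k-1}:\ (p^2(s),\zeta_2)\in\mathcal N\}$$

is null. Put $R=(-\sigma,\sigma)\times(-1,1)^{k-1}$.

For almost every $(s,\zeta)\in R$, some line of finite slope $\omega$ through $(p^2(s),\zeta_2)$ lies in $\mathcal N$, apart from that point. Set $\eta=\zeta-\omega p(s)$. Then $\Lambda(s,\eta,\omega)=(s,\zeta)$, and by (9), $\Lambda(s+t,\eta,\omega)\in Z$ for $0<t\le\tau$.

Take an open $G\supseteq Z$ with $|G|<\varepsilon$. The set

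$$\Omega=\{(s,\eta,\omega):|s|<\sigma,\ \Lambda(s+t,\eta,\omega)\in G\text{ for all }t\in[\tau',\tau]\}$$

is open, and $\Lambda(\Omega)$ contains almost all of $R$. Choose a compact $R'\subseteq R\cap\Lambda(\Omega)$ with $|R\setminus R'|<\varepsilon$.

For fixed $\omega$, the map $\Lambda$ is a diffeomorphism. So each point of $R'$ has a neighborhood that is covered by the image of one closed ball in $\Omega$, under every map sufficiently $C^1$-close to $\Lambda$ on that ball. Finitely many of these neighborhoods cover $R'$. Let $\Gamma$ be the union of the corresponding balls.

*c) Thin tubes.* For $r>0$ put $D_r(s,\zeta)=(s,c+r\zeta)$ and

$$\Lambda_r(s,\eta,\omega)=D_r^{-1}H(s,c+r\eta,r\omega)=(s+r\omega q,\ \eta+\omega p),$$

where $q$ and $p$ are evaluated at $(s,c+r\eta,r\omega)$. As $r\to0$, $\Lambda_r\to\Lambda$ in $C^1$ on compact sets. Hence, for all sufficiently small $r$, the compact set

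$$Y_{c,r}=\{\Psi(s,c+r\eta,r\omega):(s,\eta,\omega)\in\Gamma\}$$

lies in $O$ and satisfies

$$\varphi^{-1}h(Y_{c,r})\supseteq D_rR',\qquad \varphi^{-1}h(Y_{c,r}+[\tau',\tau]e_1)\subseteq D_rG.$$

Both $D_r(R\setminus R')$ and $D_rG$ have measure less than $\varepsilon r^{k-1}$.

This holds for every $c$, with $r$ below a threshold depending on $c$. By Vitali's covering theorem, finitely many disjoint such cubes $c+[-r,r]^{k-1}$ inside $(-\sigma,\sigma)^{k-1}$ fill it up to measure $\varepsilon$. Their radii satisfy $\sum r^{k-1}\le\sigma^{k-1}$.

Let $Y$ be the union of the corresponding sets $Y_{c,r}$. Both measures in (8) are then at most a constant times $\varepsilon$, and the constant does not depend on $\varepsilon$. ∎

**Lemma 4.** Let $u^0$ be a turning point. There are a neighborhood $Q$ of $h(u^0)$ and a number $\tau>0$ with the following property. For every compact $E_0\subseteq Q$ and $\varepsilon>0$, there are a compact $E\subseteq E_0$ with $|E_0\setminus E|<\varepsilon$, and a continuous $x:E\to U$ with $h(x(b))=b$, such that for $b,b'\in E$:

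$$h(x(b)+te_1)\notin E\qquad(0<t\le\tau), \tag{10}$$

$$x(b)-x(b')\notin\operatorname{span}(e_1,e_j)\qquad(b\ne b',\ j=2,\dots,n), \tag{11}$$

$$e_1^T\text{ is not in the row space of }h'(x(b)). \tag{12}$$

**Proof.** Take $z$, $U_0$ and $\tau$ as in Lemma 3. By (7), for each $j\ge2$ there is a linear functional $\ell_j$ that vanishes at $e_1$ and $e_j$ but not at $z$. Shrink $U_0$ so that the maps $(h,\ell_j)$ and $(h,u_1)$ have rank $k+1$ on it. Then (12) holds at all points of $U_0$. Let $Q$ be a neighborhood of $h(u^0)$ on which $h$ has a continuous right inverse with values in $U_0$.

Call $(E,x)$ a *selection* if $E$ is compact and $x:E\to U_0$ is a continuous right inverse of $h$. Consider these countably many requirements, with $\tau'\in(0,\tau)$ and $\delta>0$ rational:

- $A(\tau')$: (10) holds for $\tau'\le t\le\tau$.
- $A(j,\delta)$: (11) holds for this $j$ whenever $\|b-b'\|\ge\delta$.

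By compactness each requirement is stable. Once met, it survives any shrinking of $E$ together with a sufficiently small uniform change of $x$.

We claim that any selection can be made to meet a given requirement, with an arbitrarily small loss of measure and an arbitrarily small uniform change. In both cases we assign to each $b\in E$ a neighborhood $N_b$, so small that $x$ varies little on $E\cap N_b$. We then take finitely many disjoint compact sets $E^\nu\subseteq E\cap N_{b_\nu}$ that fill $E$ up to small measure.

For $A(\tau')$, take $N_b$ inside the neighborhood given by Lemma 3, where $O\subseteq U_0$ is a small ball about $x(b)$. Choose compact sets $Y^\nu$ as in (8), with small total error. Over $E^\nu\cap h(Y^\nu)$, let the new $x(b)$ be the lexicographically least point of $Y^\nu\cap h^{-1}(b)$. This is a Borel function. Delete all the sets $h(Y^\nu+[\tau',\tau]e_1)$ from its domain, and apply Lusin's theorem.

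For $A(j,\delta)$, use the rank of $(h,\ell_j)$. We can take $N_b$ of diameter less than $\delta$ such that, for every $c$ near $\ell_j(x(b))$, there is a continuous right inverse of $h$ on $N_b$ with values near $x(b)$ and with $\ell_j\equiv c$. Use these on the pieces $E^\nu$, with distinct constants $c_\nu$. Levels at least $\delta$ apart lie in different pieces, so $\ell_j$ separates their images. This proves the claim.

Start with a selection on $E_0$ and meet the requirements one after another. Make the losses of measure total less than $\varepsilon$. Make the changes decrease so fast that, after each stage, their remaining sum is less than both the stability margin of that stage and the distance from the current image to the complement of $U_0$. On the intersection of the domains the maps converge uniformly, and the limit is a selection meeting every requirement. ∎

**Proof of Theorem 2.** By Lemmas 2 and 4, there are finitely many disjoint compact sets $E^\nu\subseteq B$, each carrying a map $x$ that satisfies (10)–(12), whose union $E$ has $|B\setminus E|<\varepsilon$. We may suppose $E\ne\emptyset$. Let $S=x(E)$. This set is compact, and it is null because $h$ is injective on it and $k<n$.

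Consider the coordinate segments $x+[-\tau,\tau]e_j$ with $x\in S$ and $1\le j\le n$, and let $T$ be their union. Take $\tau$ so small that (10) holds for every piece, $T\subseteq U$, and segments belonging to different pieces $E^\nu$ have disjoint images under $h$. By (11), a segment in direction $e_1$ meets no segment centered at another point of $S$. So

$$F_0(x+te_1)=t,\qquad F_0(x+te_j)=0\quad(j\ne1)$$

defines a continuous function on the compact set $T$. By (10), $F_0\le0$ on $T\cap h^{-1}(E)$.

By Tietze's theorem, $F_0$ has a continuous extension $F_1$ to $U$. There is also a continuous $F_2$ equal to $\max\{F_0,0\}$ on $T$ and to $0$ on $h^{-1}(E)$. Then $F=\min\{F_1,F_2\}$ extends $F_0$ and is nonpositive on $h^{-1}(E)$.

Let $d(u)=\operatorname{dist}(u,S)$. Using a partition of unity, choose a smooth $f$ on $U\setminus S$ with

$$F-2d^2<f<F-d^2,$$

and put $f=0$ on $S$. Then $f$ is continuous. For $x\in S$ we have $f(x+te_j)=F_0(x+te_j)+O(t^2)$, so $f'(x)=e_1^T$. This proves (a).

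For $b\in E$, $f$ vanishes at $x(b)$ and is negative on the rest of $h^{-1}(b)$. So $x(b)$ is the only global maximizer, and (12) rules out multipliers there. ∎

## VII Hölder Maximands

By Theorem 1.C, the maximand in Theorem 2 cannot be locally Lipschitz when $|E|>0$. We now show that, for the classical class of $C^1$ constraints, no weaker Hölder condition is enough.

**Theorem 3.** Let $p\ge1$ be an integer and $0<\alpha<1/p$. For some $n$, there are a $C^p$ map $h:\mathbb R^n\to\mathbb R^2$ of rank 2 everywhere, a compact $E\subseteq\mathbb R^2$ of positive measure, and an $\alpha$-Hölder function $f$ with properties (a) and (b) of Theorem 2.

**Remark.** The case $p=1$ shows that Theorem 1.C is sharp on the Hölder scale. We do not know whether $1/p$ is the exact threshold for $p\ge2$, or whether Hölder counterexamples exist for analytic constraints.

**Proof.** *a) Curves that merge.* Put $\gamma=1/\alpha>p$. Choose an integer $M\ge10$ with $R=2M^p<M^\gamma$, and put $t_j=M^{-j}$ and $w_j=R^{-j}$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$.

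For $b=(s,y)\in[0,1)^2$, round $s$ down to a multiple $s_j$ of $t_j$, and round $y$ down to a multiple $y_j$ of $w_j$. With $J$ to be chosen, define

$$Y_b(\sigma)=\sum_{j\ge J}(y_j-y_{j+1})\,\theta\!\left(\frac{\sigma-s_j}{t_j}\right). \tag{13}$$

Then $Y_b(s)=0$. We have $s_j+3t_j\le s_{j-1}+2t_{j-1}$, and the intervals $I_j=[s_j+2t_j,\ s_{j-1}+2t_{j-1}]$, for $j>J$, cover $(s,s+t_J]$. On $I_j$ the factor $\theta$ equals $1$ in all later terms of (13) and $0$ in all earlier ones. So

$$y+Y_b(\sigma)=y_{j+1}+(y_j-y_{j+1})\,\theta((\sigma-s_j)/t_j)\qquad(\sigma\in I_j).$$

The graph of this function over $I_j$ is an arc of length $O(t_j)$, determined by $s_j$ and $y_{j+1}$. As $b$ varies there are at most $R/(t_jw_j)$ such arcs. Let $G_j$ be the $(2Mt_j)^\gamma$-neighborhood of their union. Then

$$|G_j|=O(t_j^\gamma/w_j)=O((R/M^\gamma)^j),$$

with constants independent of $J$. For large $J$ there is therefore a compact set $E\subseteq[0,1)^2\setminus\bigcup_{j>J}G_j$ of positive measure. Since $\sigma-s\le2Mt_j$ on $I_j$,

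$$\operatorname{dist}\big((s+t,\ y+Y_b(s+t)),\,E\big)\ge t^\gamma\qquad(b\in E,\ 0<t\le t_J). \tag{14}$$

*b) The constraints.* Put $N=MR$. Let $\delta_i(b)\in\{1,\dots,N\}$ record the $i$th digit of $s$ in base $M$ together with the $i$th digit of $y$ in base $R$. Encode $b$ by

$$\omega(b)=\sum_{i\ge1}10^{-i}e_{\delta_i(b)}\in\mathbb R^N.$$

By Lusin's theorem we may shrink $E$ so that $\omega$ is continuous on it.

The $j$th term of (13) depends on $b$ only through the sum $c$ of the first $j+1$ terms of $\omega(b)$. Call that term $T_{j,c}(\sigma)$. In the maximum norm, distinct values of $c$ are at least $10^{-j-1}$ apart, and $\omega(b)$ is within $10^{-j-1}/9$ of its own $c$.

Let $\chi$ be smooth, equal to $1$ where the maximum norm is at most $1/9$, and to $0$ where it is at least $1/3$. Put

$$\Theta(\sigma,\omega)=\sum_{j\ge J}\sum_c\chi(10^{j+1}(\omega-c))\,T_{j,c}(\sigma).$$

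For fixed $j$ the summands have disjoint supports, and their derivatives of order at most $p$ are $O(w_jM^{jp})=O(2^{-j})$. So $\Theta$ is $C^p$ and Lipschitz, and $\Theta(\sigma,\omega(b))=Y_b(\sigma)$.

Write $\xi=(s,y,\omega)\in\mathbb R^{N+2}$ and define

$$h(t,\xi)=(s+t,\ y+\Theta(s+t,\omega)).$$

This map is $C^p$, with some Lipschitz constant $L$. Its columns for $s$ and $y$ are independent everywhere, and $h(0,b,\omega(b))=b$.

*c) The maximand.* Let $\Sigma=\{(b,\omega(b)):b\in E\}$ and $S=\{0\}\times\Sigma$. Take a regularized distance $\Delta$ to $\Sigma$ [18, Chapter VI, Section 2]. This is a Lipschitz function, smooth off $\Sigma$ and comparable to $\operatorname{dist}(\cdot,\Sigma)$. Scale it so that $\Delta\ge2L\operatorname{dist}(\cdot,\Sigma)$.

Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ outside $(-1,1)$. Define

$$F(t,\xi)=t\,\kappa(t/t_J)\,\kappa(\Delta(\xi)/|t|^\gamma),\qquad F(0,\xi)=0.$$

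Then $F$ is bounded, smooth off $S$, and Lipschitz in $t$ uniformly in $\xi$. Moreover

$$|F(t,\xi)-F(t,\xi')|\le C\min\{|t|,\ |t|^{1-\gamma}\|\xi-\xi'\|\}\le C\|\xi-\xi'\|^\alpha.$$

So $F$ is $\alpha$-Hölder. At each point of $S$ its partial derivatives are $(1,0,\dots,0)$.

If $F(t,\xi)>0$, then $0<t<t_J$ and $\xi$ is within $t^\gamma/(2L)$ of $\Sigma$. By (14), $h(t,\xi)\notin E$. Thus $F\le0$ on $h^{-1}(E)$.

Let $f=F-\rho$, where $\rho\ge0$ is smooth, bounded and Lipschitz, and vanishes exactly on $S$. For $b\in E$ the only global maximizer is $(0,b,\omega(b))$, and $f'=(1,0,\dots,0)$ there. The equations in (1) for $s$ and $y$ force $\mu=0$. The equation for $t$ then fails. ∎

## VIII Appendix

**A) Monotone functions** (Chabrillac and Crouzeix [2]). A real function on an open box that is nonincreasing in each variable is Fréchet differentiable almost everywhere.

We also allow the value $-\infty$. The boundary of the set where the function is finite meets each line parallel to $\mathbf 1$ at most once inside the box, so it is null there. Hence the conclusion holds at almost every point where the function is finite.

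**B) Approximate derivatives** (Whitney [19, Theorem 1]; see also [12, 3.1.4, 3.1.8, 3.1.16]). Suppose a measurable function on a bounded measurable subset of $\mathbb R^d$ has approximate partial derivatives almost everywhere. Then it agrees with a $C^1$ function outside a subset of arbitrarily small measure.

**C) Nikodym sets** (Nikodym [16], in the form given by Davies [10]; see also [11]). There is a null Borel set $\mathcal N\subseteq\mathbb R^2$ such that almost every point of the plane lies on a line contained in $\mathcal N$ apart from that point.

By Fubini's theorem, the line is vertical for only a null set of points.

## IX Historical Comments and Comparisons

**Smoothness at one point.** Halkin [14] and Hurwicz and Richter [15] prove the multiplier rule for equality constraints that are continuous near the maximizer and differentiable at it. Blot [1] weakens further continuity and differentiability hypotheses. Examples in [15] and in Fernández [13] show that continuity of the equality constraints cannot simply be dropped.

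These results concern a single level. In Theorem 2 the constraints are analytic, and one maximand fails on a set of levels of positive measure.

**Almost every level.** Spingarn and Rockafellar [17] obtain generic optimality conditions for smooth data from Sard's theorem. Clarke [8], [9, Section 6.4] uses monotonicity of the value function to show that inequality-constrained problems are calm at almost every level. The case $k=0$ of Theorem 1.A, and Theorem 1.C, follow that line of thought, and we claim no novelty for them.

The difficulty in that literature is degeneracy of the constraints. Our counterexamples have full rank at every point, so they do not come from a failure of Sard's theorem.

**Nikodym sets for curves.** Null sets containing large families of curves or surfaces are constructed by Wisewell [20] and by Chang and Csörnyei [4]. Nonlinear versions of Davies' covering theorem in the plane appear in [5] and [6]. The analytic families of plane curves that admit Nikodym-type sets are characterized in [3].

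For $k=2$, property (10) is a statement of this kind, and we do not offer it as new. We derived it from the theorem for straight lines because we need every $k\ge2$, and need (10) and (11) for the same selection. The merging curves in Section VII resemble the branching channels familiar from domains with cusps, and the encoding there is a Whitney-type extension. The use of a differentiable function touching another to identify derivatives, as in (2), is the usual envelope argument; see Clausen and Strub [7].

We know of no earlier statement of the Column Criterion, of its necessity and sufficiency, or of Theorem 3.
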